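# A PERFECT HINT IS NOT A CROWD: EXACT POWER LIMITS FOR WEAKLY SUPPORTED LABELS UNDER A POISSON NULL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Label validity can be treated as a multiple-testing problem in which only the votes on invalid labels are modelled and side information is used to gain power. How much annotation can that information replace? We assume a known Poisson null and require finite-sample false discovery rate (FDR) control whether or not the side information is right. For $n\to\infty$ suggested labels with vanishing individual signals, we find the exact limiting power of the best procedure.

Suppose the suggestions are perfect, the false-positive rate is $p_0$, and the endorsement gap is $g\ll p_0$. Weighted Benjamini–Hochberg needs at least order $p_0/g^2$ annotators per label. The best procedure needs order $1/g+p_0/(g^2\log n)$, so it saves at most a logarithm on that scale. If FDR control is required only when valid labels receive the same background noise plus extra endorsements, the optimal depth falls to order $1/g+p_0/(g^2\sqrt n)$. In that model, between critical sample sizes, the optimal power is a staircase given by classical moment bounds, and only even moments create steps.

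## 1 INTRODUCTION

A label endorsed by a minority receives only slightly more votes than a wrong one. *Three Is Not a Crowd* (Anonymous, 2026) quantifies this: a minority of mass $w$ with endorsement gap $\Delta$ forces depth of order $(w\Delta)^{-2}$ for exact recovery. That paper therefore turns to selection. It models invalid counts as Poisson, leaves the law of valid counts unspecified, and applies weighted Benjamini–Hochberg (WBH). It names language-model annotations as a possible further source of evidence about minority labels.

This raises a question: *how far can side information lower the depth without weakening the guarantee?* Suppose a language model lists exactly the valid labels, but we are not allowed to trust it. The crowd now only has to confirm that most of the list is right, and it can pool its votes across all $n$ entries. One might expect the required depth to fall by a factor of $n$.

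It falls by at most order $\log n$. Pooling easily shows that the list has too many votes to be entirely wrong. It is much harder to rule out that half the list is wrong and the other half has twice the excess. How hard depends on what may be assumed about valid labels.

### 1.1 Our Contributions

All results assume a known, common Poisson null. The first two concern many labels with vanishing individual signals.

- **The limit of null-only selection.** We determine the optimal limiting power when valid counts are unrestricted (Theorem 2). A lower-tail rule attains it without knowing the gap. WBH has power tending to zero, even with perfect weights (Proposition 1).
- **The value of one more assumption.** When valid counts are background noise plus endorsements, the optimal power follows a moment staircase (Theorem 3). For a perfect hint with many endorsements, we also find the curve inside the first step (Theorem 4).
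- **Optimal depth.** For a perfect hint, we give matching depth bounds under both guarantees, with the sharp constant under the first. We also give the exact condition for full power at fixed depth (Corollary 5).

### 1.2 Related Work

**Testing with side information.** WBH (Genovese et al., 2006) and AdaPT (Lei & Fithian, 2018) control FDR without modelling the alternatives, so our converse applies to both. Heller & Rosset (2021) and Nie & Wu (2023) study optimal FDR procedures for a given two-group model, and show that all-or-nothing rejection can be optimal. Our procedures must instead be valid on every table in a class. Dorner et al. (2025) prove a limit on the labels saved by an untrusted judge for a different task, model evaluation.

**Weak signals and null proportions.** Nulls can be hidden inside an unrestricted alternative (Genovese & Wasserman, 2004), and our lower bounds make this idea quantitative. Our lower-tail statistic is that of Storey et al. (2004), taken at an extreme threshold. Two of our scales have precedents. Chi (2007) finds sample sizes inversely proportional to the effect when the goal is at least one reliable discovery. Brennan et al. (2020) find a fourth-power dependence on the effect when conservatively estimating the non-null fraction. What we add is the exact optimal power over all valid procedures, including the higher steps.

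**Moment methods.** Moment matching and unbiased polynomial estimation are standard tools (Lepski et al., 1999; Wu & Yang, 2019; Carpentier et al., 2021). The largest atom compatible with given moments is a classical Chebyshev–Markov problem (Karlin & Studden, 1966).

## 2 PROBLEM FORMULATION

There are $H$ object–label pairs, with support counts $S_h$. A *table* specifies the valid set $\mathcal H_1$, its complement $\mathcal H_0$, and the joint law of the counts. A possibly randomized procedure releases a set $\widehat{\mathcal R}$, with

$$\mathrm{FDR}=\mathbb E\frac{|\widehat{\mathcal R}\cap\mathcal H_0|}{|\widehat{\mathcal R}|\vee1},\qquad \mathrm{Power}=\mathbb E\frac{|\widehat{\mathcal R}\cap\mathcal H_1|}{|\mathcal H_1|\vee1}.$$

Fix $q\in(0,1)$ and write $P_0=\mathrm{Pois}(\lambda)$. We compare two classes of tables.

- **Null-only, $\mathcal C_{\rm null}$.** Invalid counts are i.i.d. $P_0$ and independent of the valid counts, whose joint law is arbitrary.
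- **Additive, $\mathcal C_{\rm add}\subset\mathcal C_{\rm null}$.** Here $S_h=\xi_h+J_h$, with $\xi_h$ i.i.d. $P_0$. The endorsement vector $J$ is independent of $\xi$ and has nonnegative integer entries that vanish on invalid pairs. It is otherwise arbitrary.

**The benchmark.** Side information supplies a list $\mathcal A$ of $n$ pairs, and all other pairs are invalid. Listed pairs have i.i.d. strengths $X_h\sim X\in[0,1]$, with $\Pr(X>0)>0$. Pair $h$ is valid when $X_h>0$. Given the strengths, counts are additive with independent $J_h\sim\mathrm{Pois}(dX_h)$. Thus the list may contain mistakes and unequal gaps.

A *perfect hint* is the case $X\equiv1$. Taking

$$\lambda=Mp_0,\qquad d=Mg,\qquad g=w\Delta$$

then gives the Poisson version of the source paper's minority-label model at depth $M$. Let $\theta=d/\sqrt\lambda$ be the standardized signal. The *weak regime* is $n\to\infty$ and $\theta\to0$, with $q$ and the law of $X$ fixed and $H\ge n$ arbitrary.

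Define $\mathrm{Pow}(\mathcal C)$ as the supremum of benchmark power over procedures with $\mathrm{FDR}\le q$ on every table in $\mathcal C$. Procedures may know $\mathcal A$, $\lambda$, $d$ and the law of $X$.

For $X\equiv1$, this bounds every use of side information that is independent of the counts, provided the FDR guarantee holds conditionally on it. Indeed, conditioning on such information leaves one of the procedures in the supremum.

### 2.1 Why Better Weights Are Not Enough

**Proposition 1 (WBH with any fixed weights).** *Let $X\equiv1$. Apply WBH to randomized Poisson p-values, with any fixed nonnegative weights summing to $H$. Then*

$$\mathrm{Power}\le\frac{\theta}{1-q}+\frac{C_q}{n},$$

*where $C_q$ depends only on $q$. The same holds for foldwise WBH with weights normalized within folds and levels $qH_j/H$ on folds of sizes $H_j$.*

WBH thus needs $M\gtrsim p_0/g^2$ for nonvanishing power. To do better, a procedure must release labels whose own counts are unremarkable.

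## 3 OPTIMAL POWER UNDER FDR CONTROL

### 3.1 Null-Only Guarantees

Let $I(x)=x+(1-x)\log(1-x)$, an increasing bijection of $[0,1]$, and put $\omega(y)=I^{-1}(y\wedge1)$. The smallest of $n$ null counts lies roughly $\lambda\,\omega(\log n/\lambda)$ below its mean.

**The lower-tail rule.** Let $s$ be the least nonnegative integer with $nP_0(S\le s)\ge\log n$, and compute

$$\widehat u=\frac{1+|\{h\in\mathcal A:S_h\le s\}|}{nP_0(S\le s)}.\tag{1}$$

Release all of $\mathcal A$ with probability $\min\{1,q/\widehat u\}$, and otherwise release nothing.

**Theorem 2 (Exact null-only limit).** *The lower-tail rule has $\mathrm{FDR}\le q$ on $\mathcal C_{\rm null}$ for every $n\ge2$. In the weak regime,*

$$\mathrm{Pow}(\mathcal C_{\rm null})=\min\left\{1,\ \frac{q}{\mathbb E\exp\{-dX\,\omega(\log n/\lambda)\}}\right\}+o(1),\tag{2}$$

*and this rule attains the right side.*

*For $X\equiv1$, the upper bound persists when FDR control is required only on tables with independent counts, $\mathcal H_1\subseteq\mathcal A$, and every valid count dominating $\mathrm{Pois}(\lambda+d)$ in likelihood-ratio order.*

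For a perfect hint and $\log n\ll\lambda$, the power is $\min\{1,qe^{\theta\sqrt{2\log n}}\}+o(1)$.

The last assertion shows that a promised minimum effect does not help. The hard tables have independent nulls, no fewer invalid candidates than the benchmark, and mean gaps of at least $d$. They therefore satisfy the source paper's three-part separation assumption whenever the benchmark does. We do not impose its further condition of screen purity, $\varepsilon_{\rm sep}\to0$.

### 3.2 Additive Noise and the Moment Staircase

Additivity makes moments of the endorsements estimable. For a random variable $Y$ in a set $D\ni0$, define

$$\Lambda_m(Y,D)=\inf\{\mathbb Ep(Y):\ \deg p\le2m,\ p\ge0\text{ on }D,\ p(0)\ge1\}.$$

This is the best polynomial upper bound on $\Pr(Y=0)$ from $2m$ moments. In particular, $\Lambda_0=1$.

**Theorem 3 (Moment staircase).** *Fix an integer $m\ge0$. In the weak regime, suppose*

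$$n\theta^{4m}\to\infty,\qquad n\theta^{4m+4}\to0.$$

*Then $\mathrm{Pow}(\mathcal C_{\rm add})\to\min\{1,q/\Lambda_m(Y,D)\}$, with $q/0=\infty$, in each of these cases:*

1. *$d$ is fixed, $Y\mid X\sim\mathrm{Pois}(dX)$, and $D=\{0,1,2,\dots\}$.*
2. *$d\to\infty$, $Y=X$, and $D=[0,\infty)$.*

The moment of order $2m+1$ becomes estimable inside this range, but it adds no power.

The values have a classical form. Let $\pi_j$ be the orthonormal polynomials of $Y$, which exist up to degree $m$ when $Y$ has more than $m$ support points. Restricting $p$ to squares gives the Christoffel bound

$$\Lambda_m\le\Big(\sum_{j=0}^m\pi_j(0)^2\Big)^{-1}.$$

Equality holds in case 2, because every admissible $p$ has the form $A^2+yB^2$ with $\deg A\le m$ (Karlin & Studden, 1966). For a perfect hint in case 1, the Charlier polynomials give

$$e^{-d}\le\Lambda_m\le\Big(\sum_{j=0}^m\frac{d^j}{j!}\Big)^{-1}.\tag{3}$$

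For a perfect hint in case 2, $\Lambda_1=0$, so power rises from $q$ to $1$ in one step. The next theorem resolves that step. Let $\Phi$ be the standard normal CDF.

**Theorem 4 (Critical curve).** *If $X\equiv1$, $n,d\to\infty$ and $\theta^2\sqrt n\to c\in(0,\infty)$, then*

$$\mathrm{Pow}(\mathcal C_{\rm add})\to\inf_{q<u<1}\Phi\left(\Phi^{-1}\Big(\frac qu\Big)+\frac{c}{\sqrt2}\,\frac{u}{1-u}\right).$$

## 4 CONSEQUENCES FOR ANNOTATION DEPTH

We now ask three questions about a perfect hint. **(Q1)** How much depth can it save? **(Q2)** What do more objects buy? **(Q3)** Can a fixed depth suffice?

Fix $\beta\in(q,1)$ and put $b=\log(\beta/q)$. Let $M^*(\mathcal C)$ be the infimum of real depths $M$ with $\mathrm{Pow}(\mathcal C)\ge\beta$.

**Corollary 5 (Optimal depth).** *Let $X\equiv1$.*

*(a) If $n\to\infty$ and $g/p_0\to0$, then, with constants depending only on $q$ and $\beta$,*

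$$M^*(\mathcal C_{\rm null})\asymp\frac1g+\frac{p_0}{g^2\log n},\qquad M^*(\mathcal C_{\rm add})\asymp\frac1g+\frac{p_0}{g^2\sqrt n}.$$

*Moreover, $M^*(\mathcal C_{\rm null})\sim M_0$, where $M_0$ solves $M_0g\,\omega\big(\log n/(M_0p_0)\big)=b$.*

*(b) If $\lambda,d>0$ are fixed and $n\to\infty$, then for either class $\mathrm{Pow}(\mathcal C)\to1$ if and only if $d\ge\log(1/q)$.*

**Q1: Depth saved.** Relative to $p_0/g^2$, the null-only saving has order $\min\{\log n,p_0/g\}$. Additivity replaces $\log n$ by $\sqrt n$. When $g\log n\ll p_0$, the sharp null-only depth is $M_0\sim p_0b^2/(2g^2\log n)$.

**Q2: More objects.** The table gives the limiting optimal power for $q=0.1$, $d=2$ and $\lambda\to\infty$.

| Listed pairs | Null-only | Additive |
|---|---|---|
| $1\ll n\ll\lambda^2$ | 0.10 | 0.10 |
| $\lambda^2\ll n\ll\lambda^4$ | 0.10 | 0.30 |
| $\lambda^4\ll n\ll\lambda^6$ | 0.10 | 0.50 |
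| $n\ge e^\lambda$ | $0.1e^2\approx0.74$ | $0.1e^2\approx0.74$ |

The middle entries use equality in the upper bound of (3). The laws $\frac13\delta_0+\frac23\delta_3$ and $\frac15\delta_0+\frac23\delta_2+\frac2{15}\delta_5$ match two and four moments of $\mathrm{Pois}(2)$, respectively. The last row follows from (2) and from (8) below.

**Q3: Fixed depth.** For full power at $q=0.05$, a valid label must expect $\log20\approx3$ votes above background. A perfect hint, unlimited objects and additivity together do not lower this number.

## 5 DISCUSSION

Leaving valid labels unmodelled has a measurable cost. Under that guarantee, better embeddings or language models can lower the depth scale $p_0/g^2$ by at most a logarithm. Additivity permits a polynomial gain and still needs no annotator identities or independence among endorsers. It is nevertheless a substantive assumption, and can fail when endorsements displace background votes.

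Our analysis treats a known, common Poisson null and gives exact formulas only for weak signals. The critical windows other than that of Theorem 4 remain open. When the optimal power is below one, our rules attain it by sometimes releasing the whole list. FDR permits this, but a practitioner may prefer a high-probability bound on the false discovery proportion.

## A ADDITIONAL THEORETICAL RESULTS

Let $P$ be the benchmark law of one listed count. Write $\mathbb E_F$ for expectation when listed counts are i.i.d. $F$ and the others are independently i.i.d. $P_0$. Set $\psi=|\widehat{\mathcal R}\cap\mathcal A|/n$. Pinsker's inequality gives

$$\mathrm{TV}(\mathrm{Pois}(a),\mathrm{Pois}(a'))\le\frac{|a-a'|}{2\sqrt\lambda}\qquad(a,a'\ge\lambda).\tag{4}$$

**Lemma 6 (Hidden nulls).** *Let $F=uP_0+(1-u)Q$ with $0<u<1$. Suppose $\mathrm{FDR}\le q$ on every table with independent counts, $\mathcal H_1\subseteq\mathcal A$, and valid counts of law $Q$. Then*

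$$\mathbb E_F\psi\le\min\{q/u+\mathrm{TV}(P_0,F),\ 1-u+q\}.$$

*If also $\mathrm{TV}(P^{\otimes n},F^{\otimes n})\to0$ in the weak regime, benchmark power is at most $q/u+o(1)$.*

*Proof.* Make each listed pair invalid independently with probability $u$, and give the other listed pairs law $Q$. Let $V$ count false releases inside $\mathcal A$. Every release outside $\mathcal A$ is false, so the false discovery proportion is at least $V/n$. Hence $\mathbb EV\le qn$.

Conditioning on $h$ being invalid changes only its own count, from $F$ to $P_0$. Therefore

$$\mathbb EV\ge un\{\mathbb E_F\psi-\mathrm{TV}(P_0,F)\}.$$

Also, at most $n(1-\psi)$ invalid listed pairs go unreleased, so $\mathbb EV\ge n(u-1+\mathbb E_F\psi)$. This proves the first claim.

On the benchmark, let $v=\Pr(X>0)$. Replacing the denominator of power by $nv$ changes power by at most $\mathbb E\big|1-|\mathcal H_1|/(nv)\big|\le(nv)^{-1/2}$. The result is the average over $\mathcal A$ of $\Pr(h\in\widehat{\mathcal R}\mid X_h>0)$, which is at most $\mathbb E_P\psi+\theta/2$ by (4). Finally, $\mathbb E_P\psi=\mathbb E_F\psi+o(1)$ and $\mathrm{TV}(P_0,F)\le\theta/2+o(1)$. □

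Define the Charlier polynomials by $\sum_jc_j(s)t^j/j!=e^{-\lambda t}(1+t)^s$. Write $(x)_j$ for the falling factorial and $\nabla f(x)=f(x+1)-f(x)$.

**Lemma 7 (Charlier identities).** *Let $\xi\sim P_0$.*

1. *The variables $c_j(\xi)$ are orthogonal, with $\mathbb Ec_j(\xi)^2=j!\lambda^j$.*
2. *For a polynomial $f$, put $\varphi_f=\sum_k\nabla^kf(0)c_k/k!$. For each integer $x\ge0$, the variable $\varphi_f(\xi+x)$ has mean $f(x)$ and variance $\sum_{j\ge1}\lambda^j(\nabla^jf(x))^2/j!$.*
3. *Let $J$ be independent of $\xi$, and either a bounded nonnegative integer variable or mixed Poisson with bounded rate. The density of $\xi+J$ relative to $P_0$ is $\sum_j\mathbb E(J)_j\,c_j/(j!\lambda^j)$ in $L^2(P_0)$.*

*Proof.* The product of the generating functions at $t$ and $t'$ has expectation $e^{\lambda tt'}$, which proves 1.

The generating function also gives $c_k(\xi+x)=\sum_j\binom kj(x)_{k-j}c_j(\xi)$. By Newton's formula, $\varphi_f(\xi+x)=\sum_j\nabla^jf(x)c_j(\xi)/j!$, which proves 2.

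For constant $J$, the density is the polynomial $(s)_J/\lambda^J$, whose inner product with $c_j$ is $(J)_j$. For $J\sim\mathrm{Pois}(y)$, it is the generating function at $t=y/\lambda$. Mixing proves 3. □

**Lemma 8 (The odd moment is free).** *In either case of Theorem 3, and for each $\zeta>0$, some finitely supported $Y'\in D$ matches the first $2m+1$ moments of $Y$ and has $\Pr(Y'=0)\ge\Lambda_m-\zeta$.*

*Proof.* Let $\mathbf v(y)=(y,\dots,y^{2m+1})$, let $K$ be the convex hull of $\mathbf v(D)$, and put $z=\mathbb E\mathbf v(Y)\in\overline K$.

Suppose $z$ is not interior to $K$. A supporting hyperplane gives a nonzero polynomial of degree at most $2m+1$ that is nonnegative on $D$ and vanishes on the support of $Y$. This is impossible in case 1, where the support is infinite. In case 2 its positive roots have even multiplicity, so $Y$ has at most $m$ positive support points $y_i$. Then $\prod_i(1-y/y_i)^2$ shows that $\Lambda_m=\Pr(Y=0)$, and $Y'=Y$ works.

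Otherwise, let $U(z')$ be the supremum of the mass at zero over finitely supported laws on $D$ with moment vector $z'\in K$. This bounded concave function has a supergradient $a$ at $z$. Comparing with point masses shows that

$$p(y)=U(z)+\langle a,\mathbf v(y)-z\rangle\ge\mathbf 1\{y=0\}\quad\text{on }D,\qquad\mathbb Ep(Y)=U(z).$$

If $\deg p=2m+1$, its leading coefficient is positive. Since $p(0)>0$, it has a root $-t<0$. Dividing $p$ by $1+y/t$ lowers the degree, preserves both constraints, and cannot increase its values on $D$. Hence $\Lambda_m\le U(z)$ whatever the degree. □

## B PROOFS OF THEORETICAL RESULTS

**Proof of Proposition 1.** By (4), the p-values can be coupled with independent uniforms $U_h$ so that the number $D_0$ of disagreements has mean at most $n\theta/2$. Put $N(t)=|\{h:U_h\le qw_ht/H\}|$.

In both versions of WBH, each of the $R$ released pairs has p-value at most $qw_hR/H$. Thus $R\le N(R)+D_0$, which gives

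$$\frac{1-q}{2}R\le D_0+\sum_{t\ge1}\Big(N(t)-\frac{1+q}{2}t\Big)_+.$$

Each $N(t)$ is a sum of independent indicators with mean at most $qt$. By Chernoff's bound, the series has expectation bounded in terms of $q$ alone. Now use $\mathrm{Power}\le\mathbb ER/n$. □

**Proof of Theorem 2.**

*Step 0 (notation).* Put $r=d/\lambda$, $\omega=\omega(\log n/\lambda)$ and $\ell=\mathbb Ee^{-d\omega X}$. Fix $\zeta\in(0,1/2)$. Multiplying the exponent by $1\pm\zeta$ changes $\ell$ by at most $\zeta$. Since $I(x)=\sum_{j\ge2}x^j/(j(j-1))$, the ratio $I(x)/x^2$ increases from $1/2$ to $1$.

The likelihood ratio $L=P/P_0$ extends to the increasing function $L(t)=\mathbb E[e^{-dX}(1+rX)^t]$ of real $t\ge0$. The inequalities $y-y^2/2\le\log(1+y)\le y$ give

$$e^{-\theta^2/2}\,\mathbb Ee^{-rX(\lambda-t)}\le L(t)\le\mathbb Ee^{-rX(\lambda-t)}.\tag{5}$$

The left inequality holds for $t\le\lambda$, and the right one for all $t\ge0$.

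*Step 1 (validity).* Suppose $n_0$ listed pairs are invalid, and let $\pi=P_0(S\le s)$. Dropping valid pairs from the numerator of (1) gives

$$\mathrm{FDR}\le qn_0\pi\,\mathbb E\frac1{1+\mathrm{Bin}(n_0,\pi)}\le\frac{qn_0}{n_0+1}\le q.$$

*Step 2 (power).* Let $x=(1-\zeta)\omega$ and $E=\{S\le\lambda(1-x)+\sqrt{\lambda/\zeta}\}$. The law $\mathrm{Pois}(\lambda(1-x))$ gives $E$ probability at least $1-\zeta$, by Chebyshev's inequality. Its KL divergence from $P_0$ is $\lambda I(x)\le(1-\zeta)^2\log n$. Data processing gives

$$(1-\zeta)\log\frac1{P_0(E)}-\log2\le(1-\zeta)^2\log n.$$

Thus $nP_0(E)\ge n^\zeta/4\ge\log n$ for large $n$, so $s\le\lambda(1-x)+\sqrt{\lambda/\zeta}$. By (5), $L(s)\le e^{\theta/\sqrt\zeta}(\ell+\zeta)$.

Since $L$ is increasing, on the benchmark $\mathbb E\widehat u\le L(s)+1/\log n$ and $\mathrm{Var}(\widehat u)\le L(s)/\log n$. Therefore $\widehat u\le\ell+\zeta+o_p(1)$. Letting $\zeta\downarrow0$ proves attainment.

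*Step 3 (converse).* Now take $x=\min\{1,(1+\zeta)\omega\}$, $t=\lambda(1-x)$ and $u_0=L(t)$. By (5), $\ell-\zeta-o(1)\le u_0\le1$.

If $x=1$, the event $\{S<t\}$ is empty. Otherwise Chernoff's bound gives $P_0(S<t)\le e^{-\lambda I(x)}\le n^{-1-\zeta}$. Define

$$F=\frac{\max\{P,u_0P_0\}}{Z}=\frac{u_0}{Z}P_0+\frac{(P-u_0P_0)_+}{Z},$$

where $Z$ is the normalizing constant. Since $P\ge u_0P_0$ on $\{S\ge t\}$, we have $1\le Z\le1+n^{-1-\zeta}$. As $F\ge P/Z$, it follows that $\mathrm{TV}(P^{\otimes n},F^{\otimes n})\le n^{-\zeta}$.

Apply Lemma 6 with $u=u_0/Z$ and let $\zeta\downarrow0$. This proves (2), because $u\mapsto\min\{1,q/u\}$ is Lipschitz. Finally, $Q/P$ is proportional to the nondecreasing function $(1-u_0/L)_+$, which proves the last assertion. □

**Proof of Theorem 3.**

*Step 1 (converse).* We may assume $\Lambda_m>q$. Take $Y'$ from Lemma 8 with $\zeta<\Lambda_m$, and put $u=\Pr(Y'=0)$. Then $0<u<1$, since $\mathbb EY'=\mathbb EY>0$.

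Let $J'=Y'$ in case 1, and let $J'\mid Y'\sim\mathrm{Pois}(dY')$ in case 2. The law of $\xi+J'$ is $F=uP_0+(1-u)Q$, where $Q$ is allowed in $\mathcal C_{\rm add}$.

The factorial moments of $J'$ and of the benchmark endorsement count $J$ agree through order $2m+1$. At order $j$, both lie in $[0,(Cd)^j]$. Since $F\ge uP_0$, Lemma 7 gives

$$\chi^2(P\|F)\le\frac1u\sum_{j\ge2m+2}\frac{(C\theta)^{2j}}{j!}=O(\theta^{4m+4})=o(1/n).$$

Hence $\mathrm{TV}(P^{\otimes n},F^{\otimes n})\to0$. Apply Lemma 6 and let $\zeta\downarrow0$.

*Step 2 (a uniformly accurate statistic).* For $m=0$, releasing $\mathcal A$ with probability $q$ suffices. For $m\ge1$, take any admissible polynomial and add $\zeta(1+y)^{2m}$. Call the sum $p$. Then $\mathbb Ep(Y)$ can be made arbitrarily close to $\Lambda_m$.

Put $\kappa=1$ in case 1 and $\kappa=d$ in case 2, so that $\lambda/\kappa^2\asymp\theta^{-2}$. Define

$$f(x)=p(x/\kappa),\qquad T=\frac1n\sum_{h\in\mathcal A}\varphi_f(S_h),\qquad \mu=\frac1n\sum_{h\in\mathcal A}f(J_h).$$

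Take any additive table and condition on $J$. Then $T$ has mean $\mu\ge\zeta$, and $\mu$ is at least the invalid fraction of $\mathcal A$. For integers $x\ge0$ and $1\le j\le2m$,

$$|\nabla^jf(x)|\le C\kappa^{-j}(1+x/\kappa)^{2m-j}\le C'\kappa^{-j}f(x)^{1-j/(2m)}.$$

Lemma 7 therefore gives

$$\mathrm{Var}(T\mid J)\le\frac C{n^2}\sum_{j=1}^{2m}\theta^{-2j}\sum_{h\in\mathcal A}f(J_h)^{2-j/m}.$$

For $j\ge m$, the inner sum is at most $Cn\mu$, since $f\ge\zeta$. For $j<m$, it is at most $(n\mu)^{2-j/m}$. Thus

$$\frac{\mathrm{Var}(T\mid J)}{\mu^2}\le C\Big[(n\theta^{4m})^{-1}+\sum_{1\le j<m}(n\theta^{2m})^{-j/m}\Big]\to0,$$

uniformly in $J$.

*Step 3 (selection).* Fix $\eta\in(0,1/2)$. Release $\mathcal A$ with probability $\min\{1,(1-2\eta)q/T\}$ if $T>0$, and otherwise release nothing. The event $T<(1-\eta)\mu$ has probability $o(1)$ uniformly. Hence, on every additive table,

$$\mathrm{FDR}\le\frac{1-2\eta}{1-\eta}\,q+o(1)\le q$$

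for large $n$. On the benchmark, the moments of $J/\kappa$ converge to those of $Y$, so $T\to\mathbb Ep(Y)$ in probability. Let $\eta\downarrow0$ and $\mathbb Ep(Y)\downarrow\Lambda_m$. □

**Proof of Theorem 4.** Here benchmark power equals $\mathbb E_P\psi$. Write $k_u=u/(1-u)$.

*Step 1 (converse).* Fix $u\in(q,1)$ and let

$$F=uP_0+(1-u)\,\mathrm{Pois}\big(\lambda+d/(1-u)\big).$$

This is a mixture of $\mathrm{Pois}(\lambda'+y)$, with $\lambda'=\lambda+d$, $y\in\{-d,dk_u\}$, $\mathbb Ey=0$ and $\mathbb Ey^2=d^2k_u$. Using Charlier polynomials with parameter $\lambda'$,

$$G:=\frac FP-1=\sum_{j\ge2}\frac{\mathbb Ey^j}{j!\,\lambda'^j}\,c_j,\qquad \mathbb E_PG^2\le C_u\theta^4\quad(\theta\le1).\tag{6}$$

This bound holds for every $d$.

Under the theorem's hypotheses, $\lambda'\to\infty$ and $\lambda'/\lambda\to1$. The terms with $j\ge3$ have squared norm $O(\theta^6)=o(1/n)$. The term with $j=2$, multiplied by $\sqrt n$, has bounded fourth moment and variance tending to $\nu^2$, where $\nu=ck_u/\sqrt2$.

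Thus $nG^2$ is uniformly integrable. The Lindeberg theorem and a Taylor expansion give

$$\sum_{h\in\mathcal A}\log(1+G(S_h))\Rightarrow N(-\nu^2/2,\nu^2)\quad\text{under }P^{\otimes n}.$$

By Le Cam's third lemma, the limit under $F^{\otimes n}$ is $N(\nu^2/2,\nu^2)$. Lemma 6 and (4) give $\mathbb E_F\psi\le q/u+\theta/2$. Viewing $\psi\in[0,1]$ as a test, the Neyman–Pearson lemma yields

$$\limsup\mathbb E_P\psi\le\Phi(\Phi^{-1}(q/u)+\nu).$$

Take the infimum over $u$.

*Step 2 (a quadratic rule).* For later use, allow $d\to d_0\in(0,\infty]$ and $c\in(0,\infty]$, still with $\theta\to0$. Let $\gamma=(n\theta^2)^{-1/4}\to0$. With averages taken over $\mathcal A$, put

$$A=\mathrm{avg}\,\frac{S_h-\lambda-d}{d},\qquad B=\mathrm{avg}\,\frac{(S_h-\lambda-d)^2-\lambda}{d^2}.$$

Release $\mathcal A$ when $A\ge-\gamma$ and $B\le\tau$, for a constant $\tau$ chosen below.

Take any additive table in which a fraction $u$ of $\mathcal A$ is invalid, and condition on $J$. Set $a=\mathrm{avg}(J_h/d-1)$ and $\delta=\mathrm{avg}(J_h/d-1)^2$. The variable $A-a$ is centered with variance $\gamma^4$. So if $a<-2\gamma$, the release probability is at most $\gamma^2$. For large $n$, this covers $u=1$.

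Otherwise, Cauchy–Schwarz gives $(1+a)^2\le(1-u)(\delta+1+2a)$. Hence $\delta\ge(1+2a)k_u\ge(1-4\gamma)k_u$. Decompose

$$B=\delta+W+W',\qquad W=\mathrm{avg}\,\frac{(\xi_h-\lambda)^2-\lambda}{d^2}.$$

The cross term $W'$ is centered with variance $4\delta\gamma^4\le(1+\delta)^2\gamma^4$. Thus $|W'|\le\gamma(1+\delta)$ except with probability $\gamma^2$. The law of $W$ does not depend on the table, so

$$\sup_{\mathcal C_{\rm add}}\mathrm{FDR}\le\gamma^2+\sup_{0\le u<1}u\Pr\{W\le\tau+\gamma-(1-5\gamma)k_u\}.\tag{7}$$

On the benchmark, $\Pr(A\ge-\gamma)\to1$ and $B=1/d_0+W+o_p(1)$.

*Step 3 (calibration).* If $c<\infty$, the central limit theorem gives $W\Rightarrow N(0,\sigma^2)$, where $\sigma=\sqrt2/c$. Choose

$$\tau=\inf_{q<u<1}\{k_u+\sigma\Phi^{-1}(q/u)\}.$$

Then $u\Phi((\tau-k_u)/\sigma)\le q$ for every $u$, so the right side of (7) is at most $q+o(1)$. Cancelling the release independently with probability $o(1)$ makes the FDR at most $q$. The power tends to $\Phi((\tau-1/d_0)/\sigma)$. For $d_0=\infty$, this is the claimed value.

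If $c=\infty$ and $1/d_0<k_q$, choose $\tau\in(1/d_0,k_q)$. Since $W\to0$ in probability, (7) is eventually below $q$ and the power tends to one. □

**Proof of Corollary 5.** Apply Lemma 6 with $F=P$, $u=e^{-d}$, and $Q$ the law of $\xi+J$ given $J\ge1$. For all $n,\lambda,d$, this gives

$$\mathrm{Pow}(\mathcal C_{\rm null})\le\mathrm{Pow}(\mathcal C_{\rm add})\le\min\{qe^d+\theta/2,\ 1+q-e^{-d}\}.\tag{8}$$

*Part (b).* Necessity follows from (8). For sufficiency, the lower-tail rule has $s=0$ for large $n$, and $\widehat u\to e^{-d}\le q$ in probability.

*Part (a), null-only.* Let $E(M)=Mg\,\omega(\log n/(Mp_0))$. The monotonicity and range of $I(x)/x^2$ show that $E(M)/\sqrt M$ is nondecreasing and that

$$E(M)\asymp\min\{Mg,\ g\sqrt{M\log n/p_0}\}.$$

So $M_0$ is unique and has the stated order. Every $M=O(M_0)$ is in the weak regime, because then $\theta^2=O(g/p_0+1/\log n)$.

For fixed $a<1$, all $M\le aM_0$ have $E(M)\le\sqrt a\,b$. For fixed $a>1$, we have $E(aM_0)\ge\sqrt a\,b$. Theorem 2 gives power $\min\{1,qe^{E(M)}\}+o(1)$ along every such sequence. Hence $M^*\sim M_0$.

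*Part (a), additive lower bound.* If $M\le a/g$, then (8) bounds power by $qe^a+o(1)$. If $M\le ap_0/(g^2\sqrt n)$, fix $u\in(q/\beta,1)$. Lemma 6, (6) and Pinsker's inequality then bound power by $q/u+C_u'a+o(1)$. Both bounds are below $\beta$ for a small constant $a$.

*Part (a), additive upper bound.* Take $M=C\{1/g+p_0/(g^2\sqrt n)\}$ with $C>1/q$. Then $\theta\to0$, $d\ge C$ and $\theta^2\sqrt n\ge C$. Every subsequence has a further subsequence on which $d$ and $\theta^2\sqrt n$ converge in $[C,\infty]$. On it, Step 3 above gives limiting power at least

$$\Phi\Big(\Phi^{-1}(q)+\frac{Cq-1}{\sqrt2}\Big).$$

This exceeds $\beta$ for large $C$. □
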